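# ESTIMATING SMOOTH FUNCTIONALS OF A POISSON INTENSITY FROM FEW EVALUATIONS: EXACT RISK ON SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional with a $\gamma$-Hölder derivative is known to be efficiently estimable from a Poisson process with $\beta$-smooth intensity when $\gamma>1/(2\beta)$. We obtain an exact risk formula that does not need this condition. For periodic Sobolev classes in dimension $d$ and quadratic loss, we find the asymptotic local minimax risk, taken over intensities and functionals, among estimates that evaluate the functional and its derivatives at subexponentially many points. It is the efficient variance plus a squared bias, whose constant solves an optimal recovery problem and is explicit for $\gamma=1$. The formula holds for all $\beta>0$ if the smoothness $s$ of the functional lies in $(1,3)$, and for all $s>1$ if $\beta>d/4$.

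## 1. Introduction

The estimation of a nonlinear functional $\Phi(S)$ of an unknown function has a complete first-order theory when $\Phi$ and $S$ are smooth enough. The risk is then governed by the variance bound that goes back to Levit [2]. For a Poisson process with intensity $nS$, this bound is $\sigma^2(\Phi,S)/n$, where

$$\sigma^2(\Phi,S)=\int\Phi'(S)^2S\,dt .$$

Khasminskii [1, Theorems 3.2 and 3.4] considered intensities in a Hölder class of order $\beta$ on an interval, and functionals whose derivative is bounded and $\gamma$-Hölder in $L_2$. He showed that a one-step correction of a preliminary estimate is asymptotically normal and efficient, provided that

$$\gamma>(2\beta)^{-1}. \tag{1}$$

For a signal in white noise, thresholds of this type were found by Ibragimov, Nemirovski and Khasminskii [3], and Nemirovski [4, 5] proved that they cannot be lowered. More recent work [6–8] treats functionals of any smoothness $s$ in models of effective dimension $D$. It gives the error $n^{-1/2}+(D/n)^{s/2}$, and [6, 7] give lower bounds of the same order in several models. These results identify the constant in the risk only when the second term is negligible. We know of no result giving the constant, for a general class of functionals, at or below the threshold.

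This paper finds that constant. We work with periodic Sobolev classes and quadratic loss. As in the discussion in [7], the statistician learns about $\Phi$ by evaluating it and its derivatives at points chosen from the data. We allow any number $q_n\to\infty$ of evaluations with $\log q_n=o(n^{d/(2\beta+d)})$.

Consider intensities near a smooth positive $S_0$, within squared Sobolev distance $Q$ of it, and functionals with Hölder constant $K$ and a given nonzero derivative at $S_0$. If $1<s<3$, or if $s>1$ and $\beta>d/4$, the local minimax risk is asymptotically

$$\frac{\sigma^2}{n}+\kappa^2K^2\Big[Q^d\Big(\frac1n\int S_0\Big)^{2\beta}\Big]^{s/(2\beta+d)}. \tag{2}$$

The precise statement is Corollary 3.4. The constant $\kappa=\kappa(s,\beta,d)$ is defined in Section 2.2.

For $d=1$ and $s=1+\gamma$, the first term dominates exactly under (1), and we recover the efficiency bound of [1]. In the other cases the second term matters. A preliminary estimate with Pinsker's optimal accuracy [9] gives the one-step estimate the bias constant $P^{s/2}/s$, where $P$ is Pinsker's constant. For $1<s\le2$ we prove that $\kappa$ is strictly smaller, and for $s=2$ that

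$$\kappa=\tfrac12\,2^{-2\beta/(2\beta+d)}P .$$

Thus the best attainable bias is what the one-step estimate would have if its preliminary estimate used twice the whole sample. In the critical case $d=1$, $\gamma=1$, $\beta=1/2$, formula (2) reads $n^{-1}(\sigma^2+\frac16K^2Q\int S_0)$.

Several ingredients are borrowed.

- Exact constants were derived from optimal recovery by Donoho [10], and Lemma 3.2 is a version of Smolyak's lemma (see [11]).
- Our correction adds artificial noise and extrapolates, as in the SIMEX method [12].
- Taylor terms are estimated from independent subsamples as in [7], with a truncation in frequency in the spirit of [13, 14].
- The lower bound combines Pinsker's prior with hidden perturbations, as in [4] and in oracle complexity [15].
- The computation for $s=2$ is modelled on the extension theory of Wells and Le Gruyer [16, 17].

## 2. Statement of the problem and the lower bound

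### 2.1. Observations, functionals and estimates

We observe a Poisson process $X$ with intensity $nS$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, and $n\to\infty$. This covers both observation schemes of [1]: either $n=1/\varepsilon$, or $X$ is the sum of $n$ independent processes, which is a sufficient statistic.

Write $\|\cdot\|$ for the $L_2$ norm and $S_j$ for the Fourier coefficients of $S$. Put $m(S)=\int S$, $\|S\|_\beta^2=\sum_j|j|^{2\beta}|S_j|^2$, and

$$\Sigma=\{S:\ 0\le S\le M,\ m(S)\ge1/M,\ \|S\|_\beta\le M\}.$$

Throughout,

$$N=n^{1/(2\beta+d)},\qquad \Delta=N^{-\beta},\qquad \rho(Q,m)=(Q^dm^{2\beta})^{1/(4\beta+2d)},$$

so that $n\Delta^2=N^d$.

Let $s=k+\gamma$ with $k\ge1$ an integer and $0<\gamma\le1$. For a $k$ times Fréchet differentiable function on a Hilbert space, put

$$[\Phi]_s=\sup_{x\ne y}\frac{\|\Phi^{(k)}(x)-\Phi^{(k)}(y)\|}{\|x-y\|^\gamma},\qquad \|\Phi\|_s=[\Phi]_s+\max_{1\le p\le k}\|\Phi^{(p)}(0)\| .$$

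Derivatives carry the operator norm. Our functionals are defined on $L_2(\mathbb T)$.

An *estimate with $q$ evaluations* uses $X$ and an independent random element $U$. It chooses points $y_1,\dots,y_q\in L_2$ in succession, and at each of them it learns $\Phi,\Phi',\dots,\Phi^{(k)}$. Each point, and the final output, is a measurable function of $X$, $U$ and the earlier answers. The one-step estimate of [1] uses one evaluation.

We use two standard facts [18]. If $Z$ is a Gaussian vector in a Hilbert space and its covariance operator has norm at most $v$, then

$$E\big|\,\|Z\|-(E\|Z\|^2)^{1/2}\big|^p\le C_pv^{p/2},\qquad \operatorname{Var}\Psi(Z)\le v\,E\|\Psi'(Z)\|^2 . \tag{3}$$

### 2.2. The constant $\kappa$

Fix an integer $B$. Let $\mathcal C$ be the set of functions $f(a,r)$ on $\mathbb R^B\times[0,\infty)^B$ such that, for every $D\ge1$, the function

$$F_D(a,z)=f(a,|z_1|,\dots,|z_B|),\qquad z_b\in\mathbb R^D,$$

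satisfies $[F_D]_s\le1$. For $\theta\in[0,\infty)^B$ and $\nu\in(0,\infty)^B$ define

$$\mathcal R(\theta,\nu)=\{(a,r):\ \nu_b|a_b|\le\theta_br_b\text{ for all }b\},$$

$$\omega(\theta,\nu)=\sup\{f(\theta,0):\ f\in\mathcal C,\ f=0\text{ on }\mathcal R(\theta,\nu)\}.$$

One should think of $\theta_b$ and $\nu_b$ as the sizes of the signal and the noise in the $b$th frequency band. The coordinates $a_b$ and $r_b$ are taken along and across the signal. The set $\mathcal R$ will turn out to be the region that can be reached from the data.

Consider finite families of disjoint shells $A_b=\{x\in\mathbb R^d:x_b'<|x|\le x_b\}$, with $x_b'>0$ and volumes $w_b$. Put

$$\kappa=\sup\Big\{\omega(\theta,\nu):\ \nu_b^2=w_b,\ \sum_bx_b^{2\beta}\theta_b^2\le1\Big\},$$

where the supremum also runs over these families.

The map $f\mapsto c^sf(\cdot/c)$ preserves $\mathcal C$, so $\omega(c\theta,c\nu)=c^s\omega(\theta,\nu)$. Dilating the shells by $(Q/m)^{1/(2\beta+d)}$ and taking $c=\rho(Q,m)$ gives

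$$\sup\Big\{\omega(\theta,\nu):\ \nu_b^2=mw_b,\ \sum_bx_b^{2\beta}\theta_b^2\le Q\Big\}=\kappa\,\rho(Q,m)^s . \tag{4}$$

A band with $\theta_b=0$ can be deleted without changing $\omega$: restrict $f$ to $a_b=r_b=0$, or conversely let $f$ ignore this band. So we may assume that all $\theta_b>0$. The set $\{\nu_b|a_b|\le\theta_b|z_b|\text{ for all }b\}$ is then the closure of its interior. Hence, if $f\in\mathcal C$ vanishes on $\mathcal R$, *all derivatives of $F_D$ up to order $k$ vanish on this set*.

With $V_d$ the volume of the unit ball, Pinsker's constant is

$$P=\Big(\frac{2\beta+d}{d}\Big)^{d/(2\beta+d)}\Big(\frac{V_d\,\beta}{\beta+d}\Big)^{2\beta/(2\beta+d)} .$$

**Proposition 2.1.** *We have $0<\kappa\le P^{s/2}$. If $1<s\le2$, then $\kappa<P^{s/2}/s$. If $s=2$, then $\kappa=2^{-1-2\beta/(2\beta+d)}P$.*

**Proof.** A small radial bump centred at $(\theta,0)\notin\mathcal R$ shows that $\kappa>0$.

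Define $x_*$ by $V_d\,d\beta\,x_*^{2\beta+d}=(\beta+d)(2\beta+d)$, and let $\lambda(x)=(1-|x|^\beta/x_*^\beta)_+$. Direct integration gives

$$x_*^{-2\beta}+\int\lambda^2=\int\lambda=P,\qquad \int|x|^{2\beta}\frac{\lambda}{1-\lambda}=1 .$$

Let $\lambda_b$ be the value of $\lambda$ at radius $x_b$, and put $a_b=\lambda_b\theta_b$, $z_b=\lambda_b\nu_b$. Then $(a,z)\in\mathcal R$. For configurations in the definition of $\kappa$,

$$|\theta-a|^2\le x_*^{-2\beta},\qquad |z|^2\le\int\lambda^2 . \tag{5}$$

Taylor's formula for $F_1$ at $(a,z)$ gives $\kappa\le P^{s/2}$.

Now let $s\le2$. The function $F_1$ is even in $z$, so its $z$-gradient vanishes at $(\theta,0)$. Expand $F_1(\theta,tz)$ once at $(\theta,0)$ and once at $(a,z)$. This gives

$$s\,f(\theta,0)\le t^s|z|^s+\big(|\theta-a|^2+(1-t)^2|z|^2\big)^{s/2},\qquad 0\le t\le1. \tag{6}$$

After inserting the bounds (5), the right side equals $P^{s/2}$ at $t=0$ and has negative derivative there. Hence $\kappa<P^{s/2}/s$.

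For $s=2$, take $t=1/2$ in (6), which is valid for any weights $\lambda_b\in[0,1]$. Minimizing over the weights gives

$$\omega(\theta,\nu)\le\frac12\sum_b\frac{\theta_b^2\nu_b^2}{2\theta_b^2+\nu_b^2}. \tag{7}$$

To prove equality, put

$$c_b=\frac{2\theta_b(\theta_b^2+\nu_b^2)}{2\theta_b^2+\nu_b^2},\qquad R^2=\sum_b\frac{c_b^2\nu_b^2}{\theta_b^2+\nu_b^2}.$$

Then $R$ is the distance from $(c,0)$ to $\mathcal R$, and termwise comparison gives $|c-\theta|\le R/2$. Let $\chi(t)=R^2/4-t^2/2$ for $t\le R/2$, and $\chi(t)=(R-t)_+^2/2$ otherwise. Since $|\chi''(t)|\le1$ and $|\chi'(t)/t|\le1$, the function $f(a,r)=\chi(|(a-c,r)|)$ belongs to $\mathcal C$. It vanishes on $\mathcal R$, and $f(\theta,0)=R^2/4-|c-\theta|^2/2$ is the right side of (7).

Finally, the supremum of $\sum\theta_b^2w_b/(\theta_b^2+w_b)$ over the configurations is $P$. The upper bound follows from (5). The lower bound follows from Riemann sums with $\theta_b^2$ proportional to $w_b\lambda_b/(1-\lambda_b)$. By the scaling used in (4), replacing $w_b$ by $w_b/2$ multiplies this supremum by $2^{-2\beta/(2\beta+d)}$. □

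### 2.3. The lower bound

For a shell or a centred ball $A_b$ of volume $w_b$, let $\Pi_b$ be the projection onto the frequencies $\Gamma_b=\mathbb Z^d\cap NA_b$. Thus $|\Gamma_b|\sim w_bN^d$. Functions are identified with multiplication operators, and $W$ denotes white noise on $\mathbb T$.

**Lemma 2.2.** *Uniformly in $S\in\Sigma$,*

$$\|\Pi_b\sqrt S\,(I-\Pi_b)\|_{HS}^2=o(N^d),\qquad \|\Pi_b\sqrt S\,\Pi_b\|_{HS}^2=(m(S)w_b+o(1))N^d .$$

**Proof.** The first quantity equals $\sum_l|(\sqrt S)_l|^2\,\#\{j\in\Gamma_b:j-l\notin\Gamma_b\}$. The cardinality is $O(N^d)$ uniformly in $l$, and $o(N^d)$ for each fixed $l$. The functions $\sqrt S$ form a relatively compact set in $L_2$, because $\Sigma$ is compact and $\|\sqrt S-\sqrt{S'}\|^2\le\|S-S'\|$. This proves the first claim. The two quantities add up to $|\Gamma_b|m(S)$. □

Fix a strictly positive $S_0\in C^\infty(\mathbb T)$, a function $g\in L_2$, numbers $K,Q>0$, and $0<\delta<\min S_0$. Put

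$$\mathcal O_\delta=\{S:\ \|S-S_0\|_\infty\le\delta,\ \|S-S_0\|_\beta^2\le Q\},$$

$$\mathcal F=\{\Phi:\ [\Phi]_s\le K,\ \Phi'(S_0)=g,\ \Phi^{(p)}(S_0)=0\text{ for }2\le p\le k\}.$$

Define

$$R_n(\delta)=\inf_T\sup_{\Phi\in\mathcal F,\ S\in\mathcal O_\delta}E_S(T-\Phi(S))^2,$$

where $T$ runs over the estimates with $q_n$ evaluations. With $m_0=m(S_0)$, put

$$R_n^*=\frac1n\int g^2S_0+\big(\kappa K\rho(Q,m_0)^s\Delta^s\big)^2 .$$

This is the expression (2).

**Theorem 2.3.** *Let $s>1$, $\beta>0$ and $\log q_n=o(N^d)$. Then $\liminf_{n\to\infty} R_n(\delta)/R_n^*\ge1$.*

**Proof.** Fix shells and numbers $\theta_b>0$ with $\sum x_b^{2\beta}\theta_b^2\le Q$. Put $\nu_b^2=m_0w_b$, and fix $f\in\mathcal C$ vanishing on $\mathcal R(\theta,\nu)$. Fix also $c\in(0,1)$, $\tau>0$ and a trigonometric polynomial $g_1\ne0$.

*The prior.* Let $v_b=c^2\theta_b^2/\nu_b^2$, $u_b=(v_b/n)^{1/2}\Pi_bW$ and $u=\sum u_b$. Let $t$ be independent of $u$, with density proportional to $\cos^2(\pi\sqrt n\,t/2\tau)$ on $|t|\le\tau/\sqrt n$. Set

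$$S=S_0\exp\big(tg_1+u/\sqrt{S_0}\big).$$

The function $u$ is a trigonometric polynomial of degree $O(N)$ with pointwise variance $O(\Delta^2)$. By Bernstein's inequality, $\|u\|_\infty$ is comparable to the maximum of $|u|$ on a grid of $O(N^d)$ points. Hence $\|u\|_\infty\le\Delta\log n$ with probability tending to one, and $E\|S/S_0-1\|_\infty\to0$.

On this event, $R=S-S_0-\sqrt{S_0}\,u$ satisfies $\|R\|\le\Delta n^{-\alpha}$ for some $\alpha>0$ and large $n$. For an integer $p>\beta$, Bernstein's inequality also gives $\|R\|_p\le C\Delta N^p\log n$ in the Sobolev seminorm of order $p$. By interpolation, $\|R\|_\beta\to0$. Next,

$$E\|\sqrt{S_0}\,u\|_\beta^2=\sum_b\frac{v_b}n\sum_{j\in\Gamma_b}\sum_l|j+l|^{2\beta}|(\sqrt{S_0})_l|^2\le c^2Q+o(1).$$

In this seminorm the covariance operator has norm $O(N^{2\beta}/n)=o(1)$. So (3) gives $\mathbf P(S\in\mathcal O_\delta)\to1$.

Put $G_b=\Pi_b\sqrt{S_0}\,\Pi_b$ and $\psi_b=G_bu_b$. By Lemma 2.2 and (3),

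$$\|\Pi_b(S-S_0)-\psi_b\|=o_{\mathbf P}(\Delta),\qquad E\big|\,\|\psi_b\|^2/\Delta^2-c^2\theta_b^2\big|\to0 . \tag{8}$$

*The posterior.* Let $\mathcal G=\sigma(X,U,t)$. Given $\mathcal G$, the vector $u$ has density proportional to $e^{-\mathcal V}$, where

$$\mathcal V(u)=\sum_b\frac{n\|u_b\|^2}{2v_b}-\int\log S\,dX+n\int S,$$

$$\mathcal V''(u)[h,h]=\sum_b\frac{n\|\Pi_bh\|^2}{v_b}+n\int h^2\frac S{S_0}.$$

Let $\bar\psi_b=E(\psi_b|\mathcal G)$. The Hessian is at least $n/\max v_b$. Under a density $e^{-\mathcal V}$ with $\mathcal V''\ge\Lambda I$, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-\Lambda x^2/2}$ [18]. Therefore, for $\eta>0$ and any $\mathcal G$-measurable $h$,

$$\mathbf P\big(|\langle h,\psi_b-\bar\psi_b\rangle|>\eta\Delta\|h\|\big)\le2\exp(-c_1\eta^2N^d). \tag{9}$$

Integration by parts under the posterior gives $E(u-Eu)\otimes\mathcal V'=I$ and $E\,\mathcal V'\otimes\mathcal V'=E\mathcal V''$. The Cauchy–Schwarz inequality then yields $\operatorname{Cov}(u|\mathcal G)\ge E(\mathcal V''|\mathcal G)^{-1}$. Since $\zeta=E(\|S/S_0\|_\infty\,|\,\mathcal G)\to1$ in probability,

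$$E(\|\psi_b-\bar\psi_b\|^2|\mathcal G)\ge\frac{\|G_b\|_{HS}^2}{n(v_b^{-1}+\zeta)}=\Big(\frac{c^2\theta_b^2}{1+v_b}+o_{\mathbf P}(1)\Big)\Delta^2 .$$

Together with (8), this gives

$$\frac{\|\bar\psi_b\|^2}{\|\psi_b\|^2}\le\frac{v_b}{1+v_b}+o_{\mathbf P}(1),\qquad\text{where }\ \frac{v_b}{1+v_b}<\frac{\theta_b^2}{\theta_b^2+\nu_b^2}. \tag{10}$$

*The hidden functional.* Let $e_b=\psi_b/\|\psi_b\|$. For $y\in L_2$ put

$$a_b(y)=\langle y-S_0,e_b\rangle/\Delta,\qquad r_b(y)=\|\Pi_b(y-S_0)/\Delta-a_b(y)e_b\|,$$

$$\Psi(y)=K\Delta^sf(a(y),r(y)).$$

For large $D$, we have $\Psi(y)=K\Delta^sF_D(J(y-S_0)/\Delta)$ with a linear contraction $J$. So $[\Psi]_s\le K$. Moreover, $\Psi$ and its first $k$ derivatives vanish whenever $(a(y),r(y))\in\mathcal R(\theta,\nu)$, and in particular at $S_0$. Hence $\Phi_\pm=\langle g,\cdot\rangle\pm\Psi$ belong to $\mathcal F$. By (8),

$$\Psi(S)=K\Delta^s\big(f(c\theta,0)+o_{\mathbf P}(1)\big). \tag{11}$$

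Run a given estimate on the linear functional $\langle g,\cdot\rangle$. Its points $y_i$ and its output $T$ are functions of $(X,U)$. Apply (9) to all $h=\Pi_b(y_i-S_0)$, with $\eta$ small. By (8), (10), a union bound and $\log q_n=o(N^d)$, with probability tending to one,

$$a_b(y_i)^2\le\frac{\theta_b^2}{\theta_b^2+\nu_b^2}\big(a_b(y_i)^2+r_b(y_i)^2\big)\quad\text{for all }b,i .$$

This says that every $(a(y_i),r(y_i))$ lies in $\mathcal R(\theta,\nu)$. On this event, induction on $i$ shows that the runs on $\Phi_+$ and $\Phi_-$ receive the same answers as the run on $\langle g,\cdot\rangle$. Both therefore return $T$.

Let $\mathcal E$ be the intersection of this event with $\{S\in\mathcal O_\delta\}$. Averaging over the prior and the sign, we see that the maximal risk is at least

$$E\,\mathbf 1_{\mathcal E}\big[(T-\langle g,S\rangle)^2+\Psi(S)^2\big]. \tag{12}$$

*The variance term.* Condition on $u$ with $\|u\|_\infty\le\Delta\log n$. As $t$ varies, $\langle g,S\rangle$ ranges over an interval of length $O(n^{-1/2})$. Let $T'$ be the projection of $T$ onto this interval. Its error is no larger than that of $T$.

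The van Trees inequality [19] bounds the Bayes risk from below by the squared mean derivative of the target, divided by the sum of the mean Fisher information and the information of the prior. Here it gives, uniformly in such $u$,

$$nE\big((T'-\langle g,S\rangle)^2\,|\,u\big)\ge\frac{(\int gg_1S_0)^2}{\int g_1^2S_0+\pi^2/\tau^2}-o(1).$$

The variable $n(T'-\langle g,S\rangle)^2$ is bounded for these $u$, and $\mathbf P(\mathcal E)\to1$. So inserting $\mathbf 1_{\mathcal E}$ changes the bound, averaged over $u$, by $o(1)$.

Combine this with (11) and (12). Then let $\tau\to\infty$, $g_1\to g$ and $c\to1$, and optimize over $f$, $\theta$ and the shells using (4). □

## 3. Asymptotically minimax estimates

### 3.1. The noise in a frequency band

The preliminary estimate and the correction are both built from projections of $X$. We need the following description of their errors.

**Lemma 3.1.** *Let $X'$ be a Poisson process with intensity $n'S$, where $n'/n$ is a fixed positive number, and let $\xi=X'/n'-S$. Let the $A_b$ be finitely many disjoint shells or centred balls. The following hold uniformly in $S\in\Sigma$.*

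*(a) For large $n$, $E\|\Pi_b\xi\|^p\le C(p,M)(|\Gamma_b|/n')^{p/2}$.*

*(b) The process $X'$ can be coupled with a white noise $W$ so that the independent Gaussian vectors $Z_b=\Pi_b\sqrt S\,\Pi_bW$ satisfy $E\|\Pi_b\xi-Z_b/\sqrt{n'}\|^2=o(\Delta^2)$.*

**Proof.** (a) The kernel of $\Pi_b$ is bounded by $|\Gamma_b|$ and has squared $L_2$ norm $|\Gamma_b|$. So the cumulant of order $i\ge2$ of $\Pi_b\xi(t)$ is at most $M(|\Gamma_b|/n')^{i-1}\le M(|\Gamma_b|/n')^{i/2}$ in absolute value. This bounds the even moments of $\Pi_b\xi(t)$. Jensen's inequality finishes the proof.

(b) Divide $\mathbb T$ into $J^d$ equal cubes, with $J/N\to\infty$ and $J^d/n\to0$. The squared Wasserstein distance between a centred Poisson$(\lambda)$ law and $\mathcal N(0,\lambda)$ is at most $4\lambda$. By the central limit theorem it is $o(\lambda)$ as $\lambda\to\infty$. We may therefore couple, independently over the cubes $I$, the variables $X'(I)-n'\int_IS$ and $\int_I\sqrt{n'S}\,dW$, with mean square difference $o(n/J^d)$.

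For $j\in\Gamma_b$, the function $\phi_j=e^{2\pi i\langle j,t\rangle}$ differs from its cube averages by $O(N/J)=o(1)$. Consequently

$$E\Big|\int\phi_j\,\big(dX'-n'S\,dt-\sqrt{n'S}\,dW\big)\Big|^2=o(n).$$

Summing over $j$ gives (b) with $\Pi_b\sqrt S\,W$ in place of $Z_b$. Lemma 2.2 removes the difference. □

By Lemma 2.2, $E\|Z_b\|^2=(m(S)w_b+o(1))N^d$. The covariance operator of $Z_b$ has norm at most $M$. In particular, (3) gives

$$\|\Pi_b\xi\|^2=m(S)w_bN^d/n'+o_{\mathbf P}(\Delta^2). \tag{13}$$

### 3.2. Recovery rules

Let $\mathcal C_\Lambda=\{f\in\mathcal C:|f(x)|\le\Lambda(1+|x|^s)\}$. This set is convex and symmetric. By the Arzelà–Ascoli theorem, applied to each $F_D$, it is compact for locally uniform convergence.

A *rule* is a finite list of triples $(c_i,\lambda_i,\mu_i)\in\mathbb R\times\mathbb R^B\times\mathbb R^B$. With vector operations taken coordinatewise, its error is

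$$\operatorname{err}(\theta,\nu)=\max_{f\in\mathcal C_\Lambda}\Big|\sum_ic_if\Big(\lambda_i\theta,\sqrt{\lambda_i^2+\mu_i^2}\;\nu\Big)-f(\theta,0)\Big| .$$

By equicontinuity of $\mathcal C_\Lambda$, the error is continuous in $(\theta,\nu)$.

**Lemma 3.2.** *For any $\theta,\nu,\Lambda$ and $\eta>0$ there is a rule with $\operatorname{err}(\theta,\nu)<\omega(\theta,\nu)+\eta$.*

**Proof.** The points $(\lambda\theta,\sqrt{\lambda^2+\mu^2}\,\nu)$ fill exactly $\mathcal R(\theta,\nu)$. By compactness there is a finite set $\mathcal A\subset\mathcal R$ such that no $f\in\mathcal C_\Lambda$ vanishes on $\mathcal A$ and has $f(\theta,0)=\omega+\eta$.

Separate the point $(0,\omega+\eta)$ strictly from the compact convex set $\{(f|_{\mathcal A},f(\theta,0)):f\in\mathcal C_\Lambda\}$. We obtain numbers $\alpha$ and $c_x$ such that

$$\alpha f(\theta,0)-\sum_{x\in\mathcal A}c_xf(x)<\alpha(\omega+\eta)\quad\text{for all }f\in\mathcal C_\Lambda .$$

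Taking $f=0$ shows that $\alpha>0$. Divide by $\alpha$ and use symmetry. □

### 3.3. Estimation of the functional

We assume that

$$\min\Big\{\frac12,\ \frac{s\beta}{2\beta+d}\Big\}<\frac{4\beta}{4\beta+d}. \tag{14}$$

This holds for all $\beta>0$ if $s<3$, and for all $s$ if $\beta>d/4$. In particular, it holds for every once differentiable functional of the kind considered in [1].

Fix $\eta\in(0,1/2)$. The estimate is built in three steps. We write $\Pi_{\le x}$ for the projection onto the frequencies $|j|\le x$.

**Step 1.** Split $X$ by thinning into independent processes $X^0$ and $X^1$ with intensities $n_0S$ and $n_1S$, where $n_0=\eta n$ and $n_1=n-n_0$. Put $\tilde S=\Pi_{\le N}X^0/n_0$. Evaluate $\Phi$ at $\tilde S$. Let $\mathcal T$ be its Taylor polynomial of degree $k$ there, and let $\Psi=\Phi-\mathcal T$.

**Step 2.** We estimate $\mathcal T(S)$. For the terms of degree at most one, use

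$$\Phi(\tilde S)+\int\Phi'(\tilde S)\,(dX^1/n_1-\tilde S\,dt).$$

For a degree $2\le p\le k$, thin $X^1$ into $p$ equal parts, and normalize them to measures $Y_1,\dots,Y_p$ with mean $S$. Let $\Pi^0=\Pi_{\le N}$ and $\Pi^l=\Pi_{\le2^lN}-\Pi_{\le2^{l-1}N}$. Put $h=S-\tilde S$. Expand $\Phi^{(p)}(\tilde S)[h,\dots,h]$ into the terms

$$\Phi^{(p)}(\tilde S)[\Pi^{l_1}h,\dots,\Pi^{l_p}h],$$

and discard those having an index above $\lceil\beta^{-1}\log_2n\rceil$. In each remaining term, order the indices so that $l_1\ge\dots\ge l_p$, and put

$$\mathsf b=\Delta^p2^{-\beta(l_1+\dots+l_p)},\qquad \mathsf v=n^{-1/2}\Delta^{p-1}2^{d(l_2+\dots+l_p)/2}.$$

If $\mathsf b\le\mathsf v$, estimate the term by zero. Otherwise replace its $i$th argument by $\Pi^{l_i}(Y_i-\tilde S)$. Summing with the factors $1/p!$ gives an estimate $\hat{\mathcal T}$ of $\mathcal T(S)$.

**Step 3.** We estimate $\Psi(S)$. The constants $x_0\in(0,1)$ and $\Lambda$ below depend only on $\eta,s,\beta,d,M$, and are fixed in the proof.

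Put $x_b=(1+\eta)^bx_0$, choose $B$ with $x_B\ge1/x_0$, and take the shells $x_{b-1}<|x|\le x_b$. For $\vartheta=(\theta,m')$ in the box $\mathcal K=[0,Mx_0^{-\beta}]^B\times[1/M,2M]$, put

$$\nu_b=\sqrt{m'w_b},\qquad \Omega(\vartheta)=\kappa\,\rho\Big(\sum_bx_b^{2\beta}\theta_b^2,\ m'\Big)^s .$$

By Lemma 3.2, (4), continuity and compactness, there is a finite collection of rules such that, at every $\vartheta\in\mathcal K$, one of them has error below $\Omega(\vartheta)+\eta$. Put

$$\hat m=X^0(\mathbb T)/n_0,\qquad \hat\theta_b^2=\big(\|\Pi_bX^0/n_0\|^2/\Delta^2-\hat mw_b/\eta\big)_+ .$$

Let $\hat\vartheta$ be the point of $\mathcal K$ nearest to $(\hat\theta,\hat m/(1-\eta))$. Select the rule of the collection with the least error at $\hat\vartheta$.

Let $S^\circ=\Pi_{\le x_0N}\tilde S$, and simulate an independent white noise $W'$. With the selected rule, define

$$y_i=S^\circ+\sum_b\Big(\lambda_{ib}\frac{\Pi_bX^1}{n_1}+\mu_{ib}\frac{\Pi_b(\tilde S_+)^{1/2}\Pi_bW'}{\sqrt{n_1}}\Big),\qquad \hat\Phi_n=\hat{\mathcal T}+\sum_ic_i\Psi(y_i). \tag{15}$$

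For fixed $\eta$, this estimate uses a bounded number of evaluations. It is linear in $\Phi$.

To state the result, put

$$Q_n(S)=\sum_{|j|>\sqrt N}|j|^{2\beta}|S_j|^2,\qquad \mathcal B_n=\kappa\,[\Phi]_s\,\rho(Q_n(S),m(S))^s\Delta^s,$$

$$L_n=\frac1n\int\Phi'(S)\,(dX-nS\,dt).$$

**Theorem 3.3.** *Let $s>1$ and $\beta>0$ satisfy (14), and let $q_n\to\infty$. If $\eta=\eta_n\to0$ slowly enough, the estimate (15) uses at most $q_n$ evaluations for large $n$. For every $A$, uniformly over $S\in\Sigma$ and $\|\Phi\|_s\le A$, it satisfies*

$$E_S(\hat\Phi_n-\Phi(S))^2\le\frac{\sigma^2(\Phi,S)}n+\mathcal B_n^2+o(n^{-1}+\Delta^{2s}),$$

$$E_S(\hat\Phi_n-\Phi(S)-L_n)^2\le\mathcal B_n^2+o(n^{-1}+\Delta^{2s}).$$

*In particular, if also $s-1>d/(2\beta)$, then for fixed $\Phi$ and $S$ the variable $\sqrt n(\hat\Phi_n-\Phi(S))$ is asymptotically $\mathcal N(0,\sigma^2(\Phi,S))$.*

**Proof.** By linearity we may assume that $\|\Phi\|_s\le1$. Write $K=[\Phi]_s$. It is enough to prove both bounds for fixed $\eta$, with an extra term $C\eta(n^{-1}+\Delta^{2s})$ in which $C$ does not depend on $\eta$. A diagonal choice of $\eta_n$ then gives the theorem.

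All estimates below are uniform in $S$ and $\Phi$. We write $|\cdot|_p$ for the $L_p$ norm of a random variable. By Lemma 3.1(a), for large $n$,

$$\big|\,\|\tilde S-S\|\,\big|_p\le C_p\,\eta^{-1/2}\Delta . \tag{16}$$

*The polynomial part.* Let $L^1=\int\Phi'(S)(dX^1/n_1-S\,dt)$. The error of the linear term differs from $L^1$ by a variable with second moment at most

$$Mn_1^{-1}E\|\Phi'(\tilde S)-\Phi'(S)\|^2=o(n^{-1}).$$

Now let $p\ge2$ and condition on $X^0$. Put $H=1+\|h\|/\Delta$ and $H_p=\|\Phi^{(p)}(\tilde S)\|H^p$. By (16), $H_p$ has bounded moments. We have $\|\Pi^lh\|\le CH\Delta2^{-\beta l}$. So the discarded terms contribute at most $CH_p/n$, and a term estimated by zero has error at most $CH_p\mathsf b$.

For the other terms, write $\Pi^{l_i}(Y_i-\tilde S)=\Pi^{l_i}h+\xi_i$. The $\xi_i$ are independent and centred, with

$$E\|\xi_i\|^2\le C\Delta^22^{dl_i},\qquad E\langle\xi_i,g\rangle^2\le C\|g\|^2/n\quad(g\in L_2).$$

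Expand the error by multilinearity. In each summand, let $i_0$ be the first argument occupied by noise, and integrate over $\xi_{i_0}$ first. This argument contributes $Cn^{-1/2}$ to the $L_2$ norm. Any other argument contributes at most $CH\Delta2^{dl_i/2}$. If $i_0\ne1$, the first argument contributes only $CH\Delta$. In all cases the conditional $L_2$ error is at most $CH_p\mathsf v$.

We claim that $\min(\mathsf b,\mathsf v)\le n^{-4\beta/(4\beta+d)}$. Let $\alpha=d/(4\beta+d)$. If $2^{-\beta l_2}<\Delta^{1/\alpha}$, then $\mathsf b\le\Delta^{2+2/\alpha}=n^{-4\beta/d}$. Otherwise, using $l_1\ge l_2\ge l_i$ for $i\ge3$,

$$\mathsf b^\alpha\mathsf v^{1-\alpha}\le\Delta^{1+\alpha}n^{-(1-\alpha)/2}\prod_{i\ge3}\big(\Delta2^{\alpha\beta l_i}\big)\le n^{-4\beta/(4\beta+d)} .$$

There are $O(\log^kn)$ terms. Therefore (14) gives

$$|\hat{\mathcal T}-\mathcal T(S)-L^1|_2=o(n^{-1/2}+\Delta^s). \tag{17}$$

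*Reduction to the middle frequencies.* The remainder satisfies

$$[\Psi]_s=K,\qquad |\Psi(y)|\le K\|y-\tilde S\|^s,\qquad \|\Psi'(y)\|\le K\|y-\tilde S\|^{s-1}. \tag{18}$$

Put $S^*=S^\circ+\sum_b\Pi_bS$. By Lemma 3.1(a) and the Sobolev bound, for large $n$,

$$\big|\,\|S^*-S\|\,\big|_p\le C_p(\eta^{-1/2}x_0^{d/2}+x_0^\beta)\Delta,$$

where $C_p$ does not depend on $\eta$ or $x_0$. In view of (16) and (18), we can fix $x_0$ so small that

$$|\Psi(S^*)-\Psi(S)|_2\le\eta\Delta^s . \tag{19}$$

Since $\|S^\circ-\tilde S\|\le Mx_0^{-\beta}\Delta+\|\Pi_{\le N}(\tilde S-S)\|$, relation (13) provides a constant $\Lambda_0$ for which the event $\mathcal E=\{\|S^\circ-\tilde S\|\le\Lambda_0\Delta\}$ has probability tending to one.

*The averaged remainder.* Write $\Pi_bS=\Delta\theta_be_b$, with $\theta_b\ge0$ and $e_b$ a unit vector in the range of $\Pi_b$. Then $\vartheta=(\theta,m(S)/(1-\eta))$ belongs to $\mathcal K$. Take the $Z_b$ of Lemma 3.1(b) for $X^1$, independent of $X^0$ and $W'$, and let $\bar Z_b=Z_b/(E\|Z_b\|^2)^{1/2}$. Define

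$$f(a,r)=\Delta^{-s}E\Big[\Psi\Big(S^\circ+\Delta\sum_b(a_be_b+r_b\bar Z_b)\Big)\,\Big|\,X^0\Big].$$

In particular, $\Psi(S^*)=\Delta^sf(\theta,0)$.

Take independent copies $\bar Z_{bi}$ of the $\bar Z_b$, and consider the random linear map

$$\mathcal L(a,z)=\sum_b\Big(a_be_b+\sum_{i\le D}z_{bi}\bar Z_{bi}\Big).$$

The sum $\sum_iz_{bi}\bar Z_{bi}$ has the law of $|z_b|\bar Z_b$. So the function $F_D$ associated with $f$ is

$$F_D(x)=\Delta^{-s}E[\Psi(S^\circ+\Delta\mathcal Lx)\,|\,X^0].$$

We have $E\|\mathcal Lx\|^2=|x|^2$. As $m(S)\ge1/M$, the covariance operator of $\mathcal Lx$ has norm $O(N^{-d}|x|^2)$. By (3), $|\,\|\mathcal Lx\|\,|_p\le(1+o(1))|x|$ uniformly in $x$ and $D$. Hölder's inequality now gives

$$\big|(F_D^{(k)}(x)-F_D^{(k)}(x'))[h_1,\dots,h_k]\big|\le K\,E\Big(\|\mathcal L(x-x')\|^\gamma\prod_i\|\mathcal Lh_i\|\Big)\le K(1+o(1))|x-x'|^\gamma\prod_i|h_i| .$$

Also, by (18),

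$$|f(x)|\le CK\big(\|S^\circ-\tilde S\|/\Delta+|x|\big)^s . \tag{20}$$

We can therefore fix $\Lambda$ so that $f\in K(1+o(1))\,\mathcal C_\Lambda$ on $\mathcal E$.

*The evaluations.* Let $Z_b'=\Pi_b\sqrt S\,\Pi_bW'$, and put

$$y_i^G=S^\circ+\sum_b\Big(\lambda_{ib}\Pi_bS+\frac{\lambda_{ib}Z_b+\mu_{ib}Z_b'}{\sqrt{n_1}}\Big).$$

We have

$$E\big\|\Pi_b\big((\tilde S_+)^{1/2}-\sqrt S\big)\Pi_bW'\big\|^2\le|\Gamma_b|\,E\|\tilde S-S\|=o(N^d).$$

With Lemma 3.1(b), this gives $E\|y_i-y_i^G\|^2=o(\Delta^2)$. All moments of $\|y_i-\tilde S\|/\Delta$ and $\|y_i^G-\tilde S\|/\Delta$ are bounded. So (18) and Hölder's inequality give $|\Psi(y_i)-\Psi(y_i^G)|_2=o(\Delta^s)$.

By (3) and (18), the conditional variance of $\Psi(y_i^G)$ given $X^0$ has expectation $O(\Delta^{2s-2}/n)=o(\Delta^{2s})$. Its conditional mean is

$$\Delta^sf\Big(\lambda_i\theta,\sqrt{\lambda_i^2+\mu_i^2}\;\nu'\Big),\qquad \nu_b'^2=\frac{E\|Z_b\|^2}{n_1\Delta^2}=\nu_b^2+o(1).$$

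There are finitely many rules, and the selected one is determined by $X^0$. Hence

$$\Big|\sum_ic_i\Psi(y_i)-\Psi(S^*)-\mathcal D\Big|_2=o(\Delta^s), \tag{21}$$

where the $X^0$-measurable variable $\mathcal D$ satisfies $|\mathcal D|\le K(1+o(1))\Delta^s\operatorname{err}(\theta,\nu')$ on $\mathcal E$. By (20), $\mathcal D/\Delta^s$ has a bounded fourth moment.

Relation (13) for $X^0$, together with the bound $O_{\mathbf P}(\Delta n^{-1/2})$ on the cross term in $\|\Pi_bX^0/n_0\|^2$, shows that $\hat\vartheta-\vartheta\to0$ in probability. By uniform continuity, the selected rule has $\operatorname{err}(\theta,\nu')\le\Omega(\vartheta)+\eta+o_{\mathbf P}(1)$. Finally, $\sum x_b^{2\beta}\theta_b^2\le(1+\eta)^{2\beta}Q_n(S)$ for large $n$. Thus

$$|\mathcal D|_2\le\mathcal B_n+(C\eta+o(1))\Delta^s, \tag{22}$$

with $C$ independent of $\eta$.

*Conclusion.* By (17), (19) and (21),

$$|\hat\Phi_n-\Phi(S)-L^1-\mathcal D|_2\le\eta\Delta^s+o(n^{-1/2}+\Delta^s).$$

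The variable $L^1$ is centred and independent of $\mathcal D$, with variance $\sigma^2/n_1$. Moreover, $E(L^1-L_n)^2=\sigma^2(n_1^{-1}-n^{-1})\le C\eta/n$. Both bounds now follow from (22).

If $s-1>d/(2\beta)$, then $\Delta^s=o(n^{-1/2})$. The last assertion then follows from the central limit theorem for $L_n$. □

**Corollary 3.4.** *In the setting of Section 2.3, assume (14), $g\ne0$, $q_n\to\infty$ and $\log q_n=o(n^{d/(2\beta+d)})$. Then*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{R_n(\delta)}{R_n^*}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{R_n(\delta)}{R_n^*}=1 .$$

**Proof.** For suitable $M$ and $A$, we have $\mathcal O_\delta\subset\Sigma$ and $\|\Phi\|_s\le A$ on $\mathcal F$. On $\mathcal O_\delta$ we have $Q_n(S)\le Q+o(1)$. As $\delta\to0$, $m(S)\to m_0$ and $\sigma^2(\Phi,S)\to\int g^2S_0$ uniformly. Apply Theorems 2.3 and 3.3. □

## 4. Concluding remarks

1. For $s=2$, the doubling of the sample size has a direct explanation. Let $y$ be a linear estimate of $S$, and let $\zeta=y-Ey$. Expanding $\Phi(S+\zeta/2)$ at $S$ and at $y$ gives

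$$\big|E\big[\Phi(y)+\langle\Phi'(y),S-y+\zeta/2\rangle\big]-\Phi(S)\big|\le\frac{[\Phi]_2}2\Big(\|S-Ey\|^2+\frac12E\|\zeta\|^2\Big).$$

The one-step correction lacks the term $\zeta/2$, and its bound contains the full variance of $y$.

2. The limit on the number of evaluations enters only in the union bound after (11). When $s-1>d/(2\beta)$ and $g\ne0$ it is superfluous, since the variance term dominates and is a lower bound for all estimates. At and below the threshold, we have not determined the constant for estimates with unrestricted access to $\Phi$. Theorem 3.3 is an upper bound for that problem too.

3. Khasminskii [1, Section 4] expected that smoother functionals would be efficiently estimable under weaker assumptions on the intensity. Theorem 3.3 confirms this on $\Sigma$, for quadratic loss, whenever $\beta>\max\{d/4,\ d/(2s-2)\}$.

4. Condition (14) is used only for the Taylor terms of degree at least two. Its right side is the exponent familiar from quadratic functionals [20]. We do not treat the range where (14) fails, or adaptation to $\beta$. Nor do we seek exact constants for the Hölder balls and general loss functions of [1].
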